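\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}

\title{An elementary proof of the data-dependent DKW inequality\\
for regenerative Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Jerison's data-dependent Dvoretzky--Kiefer--Wolfowitz
inequality for regenerative Markov chains. Suppose that $K$ tours of the chain
take $n$ steps in total, and let $D$ be the uniform distance between the
empirical and stationary CDFs of an observable. A telescoping argument shows
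that $\E(n^2D^2) \leq 2K\,\E(T^2)$, where $T$ is the length of one tour. The
confidence band then follows from Markov's inequality and a comparison of
$\E(T^2)$ with the longest observed tour.

The proof does not use the classical DKW inequality or any other result about
empirical processes. It also gives a narrower band: one of the original terms
disappears, and the lower-order term is at least halved.
\end{abstract}

\section{Introduction} \label{sec:introduction}

The subject of this note is a finite-sample confidence band for a distribution
function estimated by Markov chain Monte Carlo. Consider a Markov chain
$(X_t)_{t \geq 0}$ with state space $\X$ and stationary distribution $\pi$,
together with a measurable function $\theta : \X \to \R$. After $n$ steps, the
target CDF, its estimate, and the estimation error are
\[
F(x) = \pi(\theta \leq x), \qquad
\hat{F}(x) = \frac{1}{n} \sum_{t=0}^{n-1} \1\{\theta(X_t) \leq x\}, \qquad
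D = \sup_{x \in \R} |\hat{F}(x) - F(x)|.
\]
For iid samples, $D$ is controlled by the inequality of Dvoretzky, Kiefer and
Wolfowitz \cite{DKW56}, whose sharp constant is due to Massart \cite{M90}.
Jerison \cite{J26} recently proved an analogue for regenerative chains in which
the leading term is read off from the simulation. Prior knowledge about the
chain enters only at lower order.

In this setting the chain comes with regeneration times
$0 = T_0 < T_1 < T_2 < \cdots$, at each of which it starts afresh from a fixed
distribution $\nu$. The segment $(X_t)_{T_{k-1} \leq t < T_k}$ is called the
$k$-th \emph{tour}. We denote its length by $W_k = T_k - T_{k-1}$ and abbreviate
$T = T_1$. In the statement below, \eqref{eq:original} is
\cite[Theorem 1.1]{J26}, and \eqref{eq:main} is the sharper bound that our proof
produces.

\begin{theorem} \label{thm:main}
Suppose that the tours are iid and that, for some constants $B,\gamma > 0$,
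\begin{equation} \label{eq:tail}
\Prob(T > t) \leq Be^{-\gamma t}, \qquad t = 0,1,2,\ldots.
\end{equation}
Run the chain for a fixed number $K \geq 1$ of tours, so that $n = T_K$, and put
$M = \max_{k \leq K} W_k$. Given $0 < \delta < 1$, the following holds with
probability at least $1-\delta$:
\begin{equation} \label{eq:main}
D \leq \frac{1}{n\sqrt{\delta/3}} \left( M\sqrt{K}
+ \frac{\log(BK)}{\gamma} \sqrt{\log\left(\frac{3}{\delta}\right)}
+ \frac{\sqrt{2}}{\gamma} \right).
\end{equation}
In particular, if $m_j$ counts the indices $k \leq K$ with $W_k > j$, then with
probability at least $1-\delta$,
\begin{equation} \label{eq:original}
\begin{split}
D &\leq \frac{1}{\sqrt{2n}} \sum_{j=0}^{M-1}
\sqrt{ \frac{m_j}{n} \log\left( \frac{6n}{\delta m_j} \right) \wedge \frac{2m_j^2}{n}}
+ \frac{\sqrt{K}}{n} \cdot \frac{M}{\sqrt{\delta/3}} \\
&\qquad + \frac{2}{n\sqrt{\delta/3}} \left( \frac{\log(BK)}{\gamma}
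\sqrt{\log\left(\frac{3}{\delta}\right)} + \frac{1}{1-e^{-\gamma/2}} \right).
\end{split}
\end{equation}
\end{theorem}

The statement in \cite{J26} also allows $\delta \geq 1$, where there is nothing
to prove.

\subsection{Size of the upper bound} \label{sec:size}

Taking $t=0$ in \eqref{eq:tail} gives $B \geq 1$, so all terms in
\eqref{eq:main} and \eqref{eq:original} are nonnegative. Also,
$1 - e^{-\gamma/2} \leq \gamma/2$ gives
$\sqrt{2}/\gamma \leq 1/(1-e^{-\gamma/2})$. Hence \eqref{eq:main} implies
\eqref{eq:original}, and it does so even if we delete the sum over $j$ and divide
the second line by $2$.

The leading term of \eqref{eq:main} can be of order $\log(n)/\sqrt{n}$, because
$M$ can grow logarithmically. A footnote in \cite[Section 1.1]{J26} raises the
question of whether a data-dependent bound can have $\sqrt{\log(n)}$ in place of
$\log(n)$. Changing one step of our proof removes the logarithm altogether. We
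record this as a supplement; it plays no part in proving Theorem \ref{thm:main}.

\begin{proposition} \label{prop:no-log}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least
$1-\delta$,
\[
D \leq \frac{1}{n\sqrt{\delta/3}} \left( \sqrt{K}
+ \sqrt{\sum_{k=1}^K (W_k-1)^2}
+ \frac{\log(BK)}{\gamma} \sqrt{2\log\left(\frac{3}{\delta}\right)}
+ \frac{\sqrt{2}}{\gamma} \right).
\]
\end{proposition}

Here the first two terms are observable, and by the law of large numbers their
contribution to the bound has order $1/\sqrt{n}$.

\subsection{Earlier work} \label{sec:earlier}

To our knowledge, the only previous proof of \eqref{eq:original} is the one in
\cite{J26}. It sorts the samples by the time elapsed since the last
regeneration, which expresses $F$ and $\hat{F}$ as mixtures with different
components and different weights. The components are compared by applying the
DKW--Massart inequality to each of them and taking a weighted union bound. The
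weights are compared through the Wasserstein distance between the true and
empirical laws of the tour length. A second moment bound for that distance leads
to an infinite series, which is finally estimated in terms of $M$.

Regeneration has also been used to bound suprema of empirical processes in terms
of population quantities; see Adamczak \cite{A08} and Bertail and Portier
\cite{BP19}. Among data-dependent results, Banerjee and Alquier \cite{BA26} prove
a Bernstein inequality for a fixed bounded function of a regenerative process,
along with PAC-Bayes versions. Their leading term involves the observed squared
tour lengths, as does that of Proposition \ref{prop:no-log}. Replacing a
population second moment by its sample value is the idea behind the empirical
Bernstein bounds of Maurer and Pontil \cite{MP09}.

\subsection{Maximal inequalities} \label{sec:maximal}

Our proof keeps each tour whole. The number of times that a tour visits
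$\{\theta \leq x\}$ is a nondecreasing function of $x$, and different tours give
independent functions. These two facts suffice for an $L^2$ maximal inequality,
Lemma \ref{lemma:maximal}. With an unspecified constant, such an inequality can
be obtained by symmetrization and chaining \cite{P90}. To recover
\eqref{eq:original} we need a small constant, and a direct argument gives the
value $2$.

That argument starts by squaring Lindley's recursion \cite{L52} for the maximum
of partial sums. This device is familiar from the maximal inequalities of Newman
and Wright \cite{NW81} for associated variables and of Matu{\l}a \cite{M92} for
negatively associated variables. Our increments need not be of either kind. We
control the cross term by leaving out one tour at a time, and the error that this
introduces is exactly what is needed to complete a square.

\subsection{Discussion} \label{sec:discussion}

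Lemma \ref{lemma:maximal} lets us dispense with the mixture decomposition, the
DKW--Massart inequality, the union bound over components, and the Wasserstein
estimates. The tools that remain are convexity, Markov's inequality, and the
triangle inequality in $L^2$.

We do keep one idea from \cite[Lemmas 2.5 and 2.6]{J26}: tours longer than $M$
are rare, so the a priori bound \eqref{eq:tail} is needed only beyond length
$\log(BK)/\gamma$. We adapt it to $\E(T^2)$, with a full proof, in Lemma
\ref{lemma:length}. Like the original bound, ours depends polynomially on
$1/\delta$, and we do not try to improve this.

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

The argument rests on three lemmas, which are proved in Section
\ref{sec:lemmas}. For a Borel set $I \subseteq \R$, define
\[
N_k(I) = \sum_{T_{k-1} \leq t < T_k} \1\{\theta(X_t) \in I\},
\qquad
S(I) = \sum_{k=1}^K \bigl[ N_k(I) - \E(N_k(I)) \bigr].
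\]
The $N_k$ are iid random measures of total mass $W_k$, and $S$ is a random signed
measure. By \eqref{eq:tail}, all of these variables are square integrable.

The first lemma is the maximal inequality.

\begin{lemma} \label{lemma:maximal}
For any Borel sets $I_1 \subseteq \cdots \subseteq I_r$,
\[
\E\Bigl( \max_{1 \leq i \leq r} S(I_i)^2 \Bigr) \leq 2K\, \E\bigl( N_1(I_r)^2 \bigr).
\]
\end{lemma}

To relate $S$ to the estimation error, we use the standard representation of
$\pi$ as the normalized mean occupation measure of a tour:\footnote{This is also
the starting point of \cite{J26}. Here is the usual justification. Let
$\pi'(f) = \E(\sum_{t<T} f(X_t))/\E(T)$ for bounded measurable $f$, and let $P$
be the transition kernel. The strong law for the tours and bounded convergence
give $\frac{1}{m}\sum_{t<m} \nu P^t f \to \pi'(f)$. The limit is unchanged when
$f$ is replaced by $Pf$, so $\pi'$ is stationary. If the chain has more than one
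stationary distribution, then $\pi$ must be understood to mean $\pi'$, both here
and in \cite{J26}.}
\[
\E(N_1(I)) = \E(T)\, \pi(\theta \in I).
\]
It gives $S((-\infty,x]) = n\hat{F}(x) - K\E(T)F(x)$ and
$S((x,\infty)) = n(1-\hat{F}(x)) - K\E(T)(1-F(x))$. Eliminating $\E(T)$, we find
that
\begin{equation} \label{eq:identity}
n\bigl(\hat{F}(x) - F(x)\bigr) = (1-F(x))\, S((-\infty,x]) - F(x)\, S((x,\infty)).
\end{equation}
Each of the two families of half-lines is nested, so Lemma \ref{lemma:maximal}
applies to both. They can be combined with no loss in the constant.

\begin{lemma} \label{lemma:moment}
$\E(n^2D^2) \leq 2K\,\E(T^2)$.
\end{lemma}

It remains to bound the unknown quantity $\E(T^2)$ using the data. Set
\[
\ell = \log(3/\delta), \qquad J = \log(BK)/\gamma \geq 0.
\]

\begin{lemma} \label{lemma:length}
Outside an event of probability at most $\delta/3$,
\[
\sqrt{K\,\E(T^2)} \leq M\sqrt{K} + J\sqrt{\ell} + \frac{\sqrt{2}}{\gamma}.
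\]
\end{lemma}

Lemma \ref{lemma:moment} and Markov's inequality show that, outside an event of
probability at most $2\delta/3$,
\begin{equation} \label{eq:markov}
nD \leq \frac{\sqrt{K\,\E(T^2)}}{\sqrt{\delta/3}}.
\end{equation}
With probability at least $1-\delta$, neither exceptional event occurs, and
substituting Lemma \ref{lemma:length} into \eqref{eq:markov} yields
\eqref{eq:main}. We saw in Section \ref{sec:size} that \eqref{eq:original}
follows. \qed

\section{Proofs of lemmas} \label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lemma:maximal}]
Put $I_0 = \emptyset$, fix a sign $s \in \{-1,1\}$, and define
\[
a_{k,i} = N_k(I_i \setminus I_{i-1}), \qquad
b_{k,i} = N_k(I_r \setminus I_i), \qquad
R_i = \max_{i \leq j \leq r} s\,S(I_j \setminus I_i).
\]
Then $R_r = 0$ and $R_{i-1} = \max(0,\, R_i + s\Delta_i)$ for $1 \leq i \leq r$,
where $\Delta_i = \sum_k [a_{k,i} - \E(a_{k,i})]$. Since the tours are
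independent, $\E(\Delta_i^2) \leq \sum_k \E(a_{k,i}^2)$. Squaring the recursion
therefore gives
\begin{equation} \label{eq:step}
\E(R_{i-1}^2) - \E(R_i^2) \leq
\sum_{k=1}^K \Bigl( \E(a_{k,i}^2) + 2\,\E\bigl( sR_i\,[a_{k,i} - \E(a_{k,i})] \bigr) \Bigr).
\end{equation}

To bound the cross term, remove the visits made by the $k$-th tour:
\[
R_i^{(k)} = \max_{i \leq j \leq r} s\,\bigl[ S(I_j \setminus I_i) - N_k(I_j \setminus I_i) \bigr].
\]
This is a function of the other tours, so it is independent of $a_{k,i}$. Because
$0 \leq N_k(I_j \setminus I_i) \leq b_{k,i}$ for every $j$, we have
$0 \leq s(R_i - R_i^{(k)}) \leq b_{k,i}$ for either choice of $s$. As
$a_{k,i} \geq 0$, it follows that
\[
\E\bigl( sR_i\,[a_{k,i} - \E(a_{k,i})] \bigr)
= \E\bigl( s(R_i - R_i^{(k)})\,[a_{k,i} - \E(a_{k,i})] \bigr)
\leq \E(b_{k,i}\,a_{k,i}).
\]
Now $b_{k,i-1} = a_{k,i} + b_{k,i}$, so \eqref{eq:step} becomes
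\[
\E(R_{i-1}^2) - \E(R_i^2)
\leq \sum_{k=1}^K \E\bigl( a_{k,i}^2 + 2a_{k,i}b_{k,i} \bigr)
= \sum_{k=1}^K \E\bigl( b_{k,i-1}^2 - b_{k,i}^2 \bigr).
\]
Both sides telescope in $i$, leaving $\E(R_0^2) \leq K\,\E(N_1(I_r)^2)$. Finally,
$\max_i S(I_i)^2$ is at most the sum of the two values of $R_0^2$ obtained from
$s = 1$ and $s=-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:moment}]
Fix a finite set $Q \subset \R$. For $y \in \R$, let
\[
G(y) = \max_{x \in Q,\; x < y} S((-\infty,x])^2
+ \max_{x \in Q,\; x \geq y} S((x,\infty))^2,
\]
where an empty maximum is $0$. The sets in the first maximum lie in
$(-\infty,y)$, and those in the second lie in $(y,\infty)$. By Lemma
\ref{lemma:maximal},
\[
\E(G(y)) \leq 2K\,\E\bigl( N_1((-\infty,y))^2 + N_1((y,\infty))^2 \bigr)
\leq 2K\,\E(T^2).
\]
For each $x \in Q$, \eqref{eq:identity} and convexity of the square give
\[
n^2\bigl(\hat{F}(x) - F(x)\bigr)^2
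\leq (1-F(x))\,S((-\infty,x])^2 + F(x)\,S((x,\infty))^2
\leq \int_\R G(y)\,dF(y).
\]
The last step holds because $G(y) \geq S((-\infty,x])^2$ for $y > x$, while
$G(y) \geq S((x,\infty))^2$ for $y \leq x$. The integral does not depend on $x$,
so
\[
\E\Bigl( \max_{x \in Q} n^2\bigl(\hat{F}(x) - F(x)\bigr)^2 \Bigr) \leq 2K\,\E(T^2).
\]
Let $Q$ increase to the set of rationals. Since $\hat{F}$ and $F$ are
right-continuous, the maximum increases to $n^2D^2$, and monotone convergence
applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:length}]
Let $L$ be the least positive integer such that $\Prob(T > L) \leq \ell/K$. If
$L=1$, then $M \geq L$ always. Otherwise $\Prob(T \geq L) > \ell/K$, and
\[
\Prob(M < L) = \bigl(1 - \Prob(T \geq L)\bigr)^K \leq e^{-\ell} = \delta/3.
\]
It is thus enough to prove the inequality with $L$ in place of $M$.

Let $U = \max(0,\, T-1-J)$. For $u \geq 0$, \eqref{eq:tail} gives
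$\Prob(U > u) \leq \Prob(T > \lceil J+u \rceil) \leq e^{-\gamma u}/K$, whence
\begin{equation} \label{eq:overshoot}
K\,\E(U^2) \leq \int_0^\infty 2u\,e^{-\gamma u}\,du = \frac{2}{\gamma^2}.
\end{equation}
Since $L \geq 1$, we have $T \leq L + J\,\1\{T > L\} + U$. Taking $L^2$ norms and
multiplying by $\sqrt{K}$,
\[
\sqrt{K\,\E(T^2)} \leq L\sqrt{K} + J\sqrt{K\,\Prob(T>L)} + \sqrt{K\,\E(U^2)}
\leq L\sqrt{K} + J\sqrt{\ell} + \frac{\sqrt{2}}{\gamma}. \qedhere
\]
\end{proof}

Theorem \ref{thm:main} is now fully proved. We close with the supplement from
Section \ref{sec:size}.

\begin{proof}[Proof of Proposition \ref{prop:no-log}]
We use Maurer's lower tail bound \cite{M03}: if $Y_1,\ldots,Y_K$ are independent,
nonnegative and square integrable, then for $u>0$,
\[
\Prob\Bigl( \sum_k [\E(Y_k) - Y_k] \geq u \Bigr)
\leq \exp\left( -\frac{u^2}{2\sum_k \E(Y_k^2)} \right).
\]
Let $V_k = (W_k - 1) \wedge J$, and set $\sigma = \sqrt{K\,\E(V_1^2)}$ and
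$\hat{\sigma} = \sqrt{\sum_k V_k^2}$. We claim that
$\sigma \leq \hat{\sigma} + J\sqrt{2\ell}$ with probability at least
$1-\delta/3$. This is trivial if $\sigma = 0$. Otherwise take $Y_k = V_k^2$, for
which $\sum_k \E(Y_k^2) \leq J^2\sigma^2$. With probability at least
$1-\delta/3$ we obtain $\sigma^2 - \hat{\sigma}^2 \leq J\sigma\sqrt{2\ell}$, and
dividing by $\sigma + \hat{\sigma}$ proves the claim.

With $U$ as in the previous proof, $T = 1 + V_1 + U$. By \eqref{eq:overshoot}, on
the event of the claim,
\[
\sqrt{K\,\E(T^2)} \leq \sqrt{K} + \sigma + \frac{\sqrt{2}}{\gamma}
\leq \sqrt{K} + \sqrt{\sum_{k=1}^K (W_k-1)^2} + J\sqrt{2\ell} + \frac{\sqrt{2}}{\gamma}.
\]
Substitute this into \eqref{eq:markov} in place of Lemma \ref{lemma:length}.
\end{proof}

\end{document}
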